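\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ep}{\epsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\dive}{{\rm div}}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title[Wolff potential estimates for mean field games]{Wolff potential estimates for first order mean field games with local coupling and homogeneous Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider first order mean field games on the torus with a strictly convex $C^1$ Hamiltonian, homogeneous of degree $r>1$, and an increasing, doubling local coupling, both independent of the position. For an arbitrary initial probability measure, the value function of any weak solution is shown to be comparable, at every time and every point, with an explicit nonlinear potential of this measure. This gives necessary and sufficient conditions for the equilibrium cost to be finite, bounded or continuous. A weak solution always exists, and it is unique if almost every player has a finite cost. For the coupling $m^{q-1}$, uniqueness also holds if the upper local dimension of the initial measure is almost everywhere at least $d-r/(q-1)$, hence for all measures if $r\geq d(q-1)$.
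\end{abstract}

\maketitle

\section*{Introduction}

We study the first order mean field game system
\be\label{MFG}
\left\{\begin{array}{cl}
(i)&-\partial_t\phi+H(D\phi)=f(m)\\
(ii)&\partial_t m-\dive(mDH(D\phi))=0\\
(iii)&m(0)=m_0,\quad \phi(T,\cdot)=\phi_T
\end{array}\right.
\ee
in $(0,T)\times\T^d$, when $m_0$ is an arbitrary probability measure. In this model, which goes back to Lasry and Lions \cite{LL} (see also Huang, Malham\'e and Caines \cite{HMC}), each player pays for his velocity and for the density $m$ of the crowd at his position, and $\phi(t,x)$ is the optimal cost from the point $x$ at time $t$. Our question is how this cost depends on the initial arrangement of the crowd.

Cardaliaguet \cite{Ca} proved that \eqref{MFG} has a unique weak solution, with $\phi$ continuous, when $m_0$ is a continuous density, $H$ grows like $|p|^r$, $f$ grows like $m^{q-1}$ and
\be\label{sub}
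r>d(q-1).
\ee
He also extended to weak solutions two observations of Lions: $\phi$ obeys a comparison principle, and it solves a degenerate elliptic equation in time and space. The theory was developed further in \cite{CG}. Condition \eqref{sub} was removed in \cite{CGPT}, at the price of the continuity of $\phi$. Bounds and regularity under various structure conditions can be found in \cite{LS,Mu,Po}. Much less is known about singular initial measures. In dimension one, Graber and Zimmerman \cite{GZ} solve a model problem with discrete data. Still in dimension one, for a quadratic Hamiltonian and a power coupling, Cardaliaguet, Munoz and Porretta \cite{CMP1,CMP2} find a self-similar solution issued from a Dirac mass and analyze the corresponding planning problem. Their solution shows that the cost can be infinite.

Here we determine the size of $\phi$ for every initial measure, in every dimension. We assume that $H$ is strictly convex, $C^1$ and homogeneous of degree $r>1$, and that $f$ is a doubling, increasing homeomorphism of $[0,+\infty)$. No relation between their growths is needed. Our main result (Theorem \ref{thm:main}) states that any weak solution satisfies
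$$
C^{-1}W(t,x)-C\leq\phi(t,x)\leq CW(t,x)+C\qquad\forall (t,x)\in[0,T]\times\T^d,
$$
where $C$ does not depend on $m_0$ and
\be\label{defW}
W(t,x)=\int_0^1\min\left\{f\Big(\frac{m_0(B_R(x))}{R^d}\Big)^{1/r},\ \Big(\frac Rt\Big)^{1/(r-1)}\right\}dR .
\ee
The formula has a simple reading. A crowd of density $M$ which fills a ball of radius $R$ disperses at a cost of order $Rf(M)^{1/r}$ per player. At equilibrium, a player pays this amount once for each dyadic ball around him, unless the crowd of that ball has already dispersed at time $t$. As a consequence we characterize the measures for which the total cost is finite and those for which $\phi$ is bounded or continuous (Corollary \ref{cor}). In particular, for power couplings, \eqref{sub} is exactly the condition under which $\phi$ is continuous up to $t=0$ for all $m_0$.

The same estimates give a weak solution for each $m_0$, and its uniqueness as soon as $W(0,\cdot)$ is finite $m_0$-a.e. For $f(m)=m^{q-1}$ we also obtain uniqueness for many measures for which almost all players have an infinite cost: it suffices that the upper local dimension of $m_0$ be a.e.\ at least $d-r/(q-1)$ (Theorem \ref{thm:eu}). We do not prove uniqueness for all measures when $r<d(q-1)$.

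Our starting point is the elliptic equation of \cite{Ca}, for which $m_0$ is a Neumann datum. From this point of view, Theorem \ref{thm:main} is a counterpart of the theorem of Kilpel\"ainen and Mal\'y \cite{KM}, which compares $p$-superharmonic functions with the potential of Hedberg and Wolff \cite{HW}. That theory does not apply to \eqref{MFG}. The flux vanishes on the unbounded set of gradients $\{-p_t+H(p)\leq0\}$, so that vacuum persists at all scales, and the ratio of the time scale to the space scale depends on the solution. We use instead the level set method of De Giorgi and Stampacchia \cite{St}, intrinsic scaling in the sense of DiBenedetto \cite{DB}, and a barrier modeled on the self-similar solution of \cite{CMP1}. The central step is a bootstrap between the two equations. A bound on the oscillation of $\phi$ limits the distance traveled by the players, hence the local mass, and where the mass is small the oscillation improves. For uniqueness we truncate the monotonicity argument of \cite{LL}, as is done for entropy solutions in \cite{B6}. The analogous uniqueness problem for the $p$-Laplacian is the subject of the recent preprints \cite{P1,P2}.

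Section \ref{sec:not} contains the assumptions and section \ref{sec:res} the results. Section \ref{sec:loc} gathers the estimates which do not involve $m_0$. The bootstrap is carried out in section \ref{sec:osc}. The potential estimate is proved in section \ref{sec:pot}, existence and uniqueness in section \ref{sec:eu}.

\section{Notations and assumptions}\label{sec:not}

\noindent{\bf Notations:} Functions and measures on $\T^d=\R^d/\Z^d$ are identified with their periodic lifts to $\R^d$, and $B_R(x)$ is the open Euclidean ball, with $B_R=B_R(0)$. The set $P(\T^d)$ of probability measures carries the weak topology. We write $D$ for the gradient in space, $\nabla=(\partial_t,D)$, $|A|$ for the Lebesgue measure of $A$, and $r'=r/(r-1)$.

\medskip
\noindent{\bf Assumptions:} The following conditions are always in force.
\begin{itemize}
\item[(H1)] (Coupling) $f$ is an increasing homeomorphism of $[0,+\infty)$, and there is $\theta>0$ such that $f(\lambda m)\leq\lambda^\theta f(m)$ for all $\lambda\geq1$ and $m\geq0$.
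\item[(H2)] (Hamiltonian) $H\in C^1(\R^d)$ is strictly convex and positively homogeneous of degree $r>1$.
\item[(H3)] (Data) $\phi_T\in C(\T^d)$ and $m_0\in P(\T^d)$.
\end{itemize}

Condition (H1) allows all positive powers, their sums, or $\ln(1+m)$. We often use it in the form
\be\label{finv}
f^{-1}(\lambda s)\leq\lambda^{1/\theta}f^{-1}(s)\qquad\forall\lambda\in[0,1],\ s\geq0.
\ee
Since $\theta$ can be increased, we assume that $N:=1+d\theta/r'>r$. We set $a=1/N$ and $b=(1+1/r)/2$, so that
$$
0<a<1/r<b<1.
$$
Let $F(m)=\int_0^mf$ and $F^*(\alpha)=\sup_{m\geq0}(m\alpha-F(m))$. The Lagrangian $L(v)=H^*(-v)$ is $C^1$, strictly convex and homogeneous of degree $r'$. Both $H$ and $L$ are positive away from $0$, and
\be\label{fenchel}
H(p)+L(v)+p\cdot v\geq0,
\ee
with equality if and only if $v=-DH(p)$. In that case $p=-DL(v)$ and $H(p)=(r'-1)L(v)$.

A constant is {\it universal} if it depends only on $d$, $H$ and $\theta$. Unless otherwise stated, $C$ and $c$ are positive constants which may also depend on $T$ and on upper bounds for $f(1)$ and $\|\phi_T\|_\infty$, but not on $m_0$.

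\section{Weak solutions and main results}\label{sec:res}

\begin{Definition}\label{def}
Let $\phi\in C((0,T]\times\T^d)$ and $m\in C([0,T];P(\T^d))$, with $\phi(T)=\phi_T$, $m(0)=m_0$ and $m(t)$ absolutely continuous for a.e.\ $t$. Set $\alpha=f(m)$ and $v=-DH(D\phi)$. The pair $(\phi,m)$ is a weak solution of \eqref{MFG} if
\begin{itemize}
\item[(i)] $|D\phi|^r$, $m\alpha$ and $mL(v)$ are integrable on $(\tau,T)\times\T^d$ for all $\tau>0$;
\item[(ii)] in $(0,T)\times\T^d$, $-\partial_t\phi+H(D\phi)\leq\alpha$ in the sense of distributions and $-\partial_t\phi+H(D\phi)\geq0$ in the viscosity sense;
\item[(iii)] $\partial_tm+\dive(mv)=0$ in the sense of distributions in $(0,T)\times\T^d$;
\item[(iv)] for all $\tau\in(0,T)$,
$$
\int_{\T^d}\phi(\tau)\,dm(\tau)=\int_{\T^d}\phi_T\,dm(T)+\int_\tau^T\!\!\int_{\T^d}m(\alpha+L(v)).
$$
\end{itemize}
\end{Definition}

This is the notion of \cite{Ca,CG}, imposed on each interval $[\tau,T]$. As in \cite{Ca}, the viscosity inequality determines $\phi$ in the vacuum. Nothing is required at $t=0$ except the weak convergence of $m(t)$ to $m_0$. In \eqref{defW} we agree that $R/0=+\infty$.

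\begin{Theorem}\label{thm:main}
Assume (H1)--(H3) and let $(\phi,m)$ be a weak solution. Then $\phi$ is locally H\"older continuous in $(0,T)\times\T^d$, the limit $\phi(0,x):=\lim_{t\to0}\phi(t,x)$ exists in $\R\cup\{+\infty\}$ for every $x$, and
\be\label{wolff}
C^{-1}W(t,x)-C\leq\phi(t,x)\leq CW(t,x)+C\qquad\forall(t,x)\in[0,T]\times\T^d.
\ee
\end{Theorem}

For instance, let $f(m)=m^{q-1}$, let $m_0(B_R(x))$ be comparable to $R^k$ for small $R$, and set $s=(d-k)(q-1)$. As $t\to0$, $\phi(t,x)$ stays bounded if $s<r$, grows like $\ln(1/t)$ if $s=r$, and grows like $t^{-(s-r)/(r+(r-1)s)}$ if $s>r$. For $d=1$, $r=2$ and $k=0$ these are the rates of the explicit solution of \cite{CMP1}.

\begin{Corollary}\label{cor}
Under the same assumptions:
\begin{itemize}
\item[(i)] The total cost $\int_0^T\!\int_{\T^d} m(\alpha+L(v))+\int_{\T^d}\phi_T\,dm(T)$ equals $\int_{\T^d}\phi(0)\,dm_0$. It is finite if and only if $W(0,\cdot)\in L^1(m_0)$.
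\item[(ii)] $\phi$ is bounded if and only if $W(0,\cdot)$ is bounded.
\item[(iii)] $\phi$ is finite and continuous on $[0,T]\times\T^d$ if and only if
$$
W_\delta(x):=\int_0^\delta f\Big(\frac{m_0(B_R(x))}{R^d}\Big)^{1/r}dR
$$
tends to $0$ uniformly in $x$ as $\delta\to0$.
\item[(iv)] If $\int_0^1f(R^{-d})^{1/r}dR<+\infty$, the condition in (iii) holds for every $m_0$. Otherwise $\phi(0,x)=+\infty$ at every atom $x$ of $m_0$.
\end{itemize}
\end{Corollary}

For $f(m)=m^{q-1}$ the integral in (iv) converges if and only if \eqref{sub} holds.

\begin{Theorem}\label{thm:eu}
Under (H1)--(H3), system \eqref{MFG} has a weak solution. It is unique in each of the following cases:
\begin{itemize}
\item[(a)] $W(0,x)<+\infty$ for $m_0$-a.e.\ $x$;
\item[(b)] $f(m)=m^{q-1}$ with $q>1$, and
\be\label{dim}
\limsup_{R\to0}\frac{\ln m_0(B_R(x))}{\ln R}\geq d-\frac r{q-1}\qquad\mbox{for $m_0$-a.e. }x.
\ee
\end{itemize}
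In these cases, if $m_0^k\to m_0$ in $P(\T^d)$, any corresponding weak solutions converge to $(\phi,m)$, locally uniformly in $(0,T]\times\T^d$ for $\phi$ and in $C([0,T];P(\T^d))$ for $m$.
\end{Theorem}

Condition \eqref{dim} is void if $r\geq d(q-1)$, so the system is then well posed on the whole of $P(\T^d)$. If $r<d(q-1)$, it excludes atoms, but it only constrains $m_0$ along a sequence of radii. Theorem \ref{thm:main} applies to all weak solutions, whether or not they are unique.

\section{Local estimates}\label{sec:loc}

The estimates of this section do not depend on the initial measure.

\subsection{Chain rule and scaling}

The subscript $\ep$ denotes mollification in $(t,x)$. By Jensen's inequality, $-\partial_t\phi_\ep+H(D\phi_\ep)\leq\alpha_\ep$. Hence, by \eqref{fenchel},
\be\label{mol}
-(\partial_t+\bar v\cdot D)\phi_\ep\leq\alpha_\ep+L(\bar v)\qquad\forall\bar v\in\R^d.
\ee

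\begin{Lemma}\label{lem:chain}
Let $(\phi,m)$ be a weak solution. If $n\geq0$ and $F(n)\in L^1_{loc}$, then $n\alpha_\ep\to n\alpha$ in $L^1_{loc}((0,T)\times\T^d)$. Moreover, in the same space,
$$
m(\partial_t+v\cdot D)\phi_\ep\to-m(\alpha+L(v)).
$$
\end{Lemma}

\begin{proof}
The functions $F(m)$ and $F^*(\alpha)$ are locally integrable, since they are nonnegative with sum $m\alpha$. As $0\leq n\alpha_\ep\leq F(n)+(F^*(\alpha))_\ep$, the first claim follows from Vitali's theorem. Next,
\be\label{Eep}
E_\ep:=m\big(\alpha_\ep+L(v)+(\partial_t+v\cdot D)\phi_\ep\big)\geq m\big(H(D\phi_\ep)+L(v)+v\cdot D\phi_\ep\big)\geq0.
\ee
By the continuity equation we have, for $0<t_1<t_2<T$,
\be\label{Elim}
\lim_{\ep\to0}\int_{t_1}^{t_2}\!\!\int_{\T^d}E_\ep=\int_{t_1}^{t_2}\!\!\int_{\T^d}m(\alpha+L(v))+\Big[\int_{\T^d}\phi(t)\,dm(t)\Big]_{t_1}^{t_2}.
\ee
The right-hand side vanishes by (iv), so $E_\ep\to0$ in $L^1_{loc}$.
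\end{proof}

Given a point $(t_0,x_0)$, a level $k$ and scales $\tau,R>0$, set
$$
u(t,x)=\frac{\phi(t_0+\tau t,x_0+Rx)-k}{R^{r'}\tau^{1-r'}}.
$$
Together with $m(t_0+\tau t,x_0+Rx)$, this function solves the same equations, with the same $H$ and with the coupling $(\tau/R)^{r'}f$. This coupling satisfies (H1) with the same $\theta$. We call $u$ a {\it rescaled solution} and keep the letters $m,v,\alpha,f$ for the rescaled objects. The domain of $u$ is the image of $(0,T)\times\R^d$. Inequality \eqref{mol} and Lemma \ref{lem:chain} hold there.

\subsection{Level sets}

\begin{Lemma}\label{lem:level}
Let $u$ be a rescaled solution, $A$ a bounded open set whose closure lies in the domain of $u$, $\xi$ a $C^1$ function near $\overline A$, and $\sg\in\{-1,1\}$. Assume that $\sg(u-\xi)$ is positive in $A$ and vanishes on $\partial A$. Set $w=|u-\xi|{\bf 1}_A$ and $\bar\alpha=-\partial_t\xi+H(D\xi)$.
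\begin{itemize}
\item[(i)] Let $\bar m=f^{-1}(\bar\alpha_+)$ and $\bar v=-DH(D\xi)$. If $\sg(\partial_t\bar m+\dive(\bar m\bar v))\geq c\bar m$ in $\mathcal D'(A)$ for some $c>0$, then $\bar m=0$ in $A$.
\item[(ii)] If $|\partial_t\xi|+H(D\xi)\leq\Lambda$ in $A$, with $\Lambda>0$, then, for $\lambda\geq2\Lambda$,
\be\label{lev1}
-\int_A\partial_t\xi\leq\int_A\alpha\leq\Lambda|A|,\qquad\int_{A\cap\{\alpha>\lambda\}}\alpha\leq2\Lambda\Big(\frac\Lambda\lambda\Big)^{1/\theta}|A|.
\ee
Moreover, with $C$ depending only on $\Lambda$, $d$ and $H$,
\be\label{lev2}
|\nabla w|(\R^{d+1})\leq C|A|,\qquad\sup w\leq C|A|^{1/(d+1)}.
\ee
\end{itemize}
\end{Lemma}

\begin{proof}
Let $h\in C^1(\R)$ vanish on a neighborhood of $(-\infty,0]$, with $0\leq h'\leq1$. For small $\ep$, the function $w^\ep=h(\sg(u_\ep-\xi)){\bf 1}_A$ belongs to $C^1_c(A)$. To pass to the limit will mean to let $\ep\to0$ and then $h'\uparrow{\bf 1}_{(0,\infty)}$.

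We test the continuity equation with $w^\ep$ and pass to the limit by Lemma \ref{lem:chain}. This gives $\int_Am(\alpha+L(v)+\partial_t\xi+v\cdot D\xi)=0$. Hence, by \eqref{fenchel},
\be\label{key}
\int_Am(\alpha-\bar\alpha)\leq0.
\ee

(i) By \eqref{mol}, $-\sg(\partial_t+\bar v\cdot D)w^\ep\leq h'(\sg(u_\ep-\xi))(\alpha_\ep-\bar\alpha)$ in $A$. We multiply by $\bar m$, integrate, pass to the limit and use \eqref{key}:
$$
c\int_A\bar mw\leq\int_A\bar m(\alpha-\bar\alpha)\leq-\int_A(m-\bar m)(\alpha-\bar\alpha)\leq0,
$$
since $f$ is increasing. As $w>0$ in $A$ and $\bar m$ is continuous, (i) follows.

(ii) By \eqref{key}, $\int_Am(\alpha-\Lambda)\leq0$. Let $M=f^{-1}(\Lambda)$. Since $(m-M)(\alpha-\Lambda)\geq0$, we get $\int_A\alpha\leq\Lambda|A|$. We also get
$$
\frac{f^{-1}(\lambda)}2\int_{A\cap\{\alpha>\lambda\}}\alpha\leq\int_Am(\alpha-\Lambda)_+\leq\int_Am(\Lambda-\alpha)_+\leq M\Lambda|A|,
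$$
and \eqref{finv} gives the last inequality in \eqref{lev1}. Passing to the limit in the mollified Hamilton-Jacobi inequality, we find
$$
-\sg\,\partial_tw\leq(\alpha+\partial_t\xi-H(Du)){\bf 1}_A\qquad\mbox{in }\mathcal D'(\R^{d+1}).
$$
So $\partial_tw$ is a measure, and its integral is zero because $w$ has compact support. Therefore $0\leq\int_AH(Du)\leq\int_A(\alpha+\partial_t\xi)\leq2\Lambda|A|$ and $|\partial_tw|(\R^{d+1})\leq4\Lambda|A|$. Since $Dw=\sg(Du-D\xi){\bf 1}_A$, this completes \eqref{lev1} and proves the first part of \eqref{lev2}.

Let $I(k)=\int(w-k)_+$. We apply the last estimate to $\xi+\sg k$ and $A_k=\{w>k\}$. By the H\"older and Sobolev inequalities, $I(k)\leq C|A_k|^{(d+2)/(d+1)}$. As $I'(k)=-|A_k|$ a.e., we have $(I^{1/(d+2)})'\leq-c$ as long as $I>0$. So $\sup w\leq CI(0)^{1/(d+2)}\leq C|A|^{1/(d+1)}$.
\end{proof}

Suppose that $|u|\leq M$ in an open set $U$, and let $U'\Subset U$. Choose $\xi$ equal to $M+1$ in $U'$ and to $-M$ outside a compact subset of $U$, and take $A=U\cap\{u<\xi\}$. We obtain that
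\be\label{cacc}
\mbox{$u$ is bounded in $BV(U')$ and $\alpha$ is equi-integrable in $U'$,}
\ee
with bounds depending only on $M$, $U$, $U'$ and universal constants.

\subsection{Spreading of positivity and H\"older continuity}

In the next statement the cylinders are assumed to lie in the domain of $u$.

\begin{Lemma}\label{lem:spread}
Let $\kappa,\delta\in(0,1)$ and $R_1\geq1$. There are $S\geq R_1$, $R_2\geq2S$ and $c>0$, depending only on $\kappa,\delta,R_1$ and universal constants, such that any rescaled solution $u$ has the following properties.
\begin{itemize}
\item[(i)] Let $t_0\in[-R_1,0)$. If $u\geq0$ in $(t_0,R_2]\times\overline B_{R_2}$ and $u(0,\cdot)\geq\kappa$ in $B_\delta$, then $u\geq c$ in $(t_0,R_1]\times B_{R_1}$.
\item[(ii)] If $u\leq0$ in $[-R_2,0]\times\overline B_{R_2}$ and $u(0,\cdot)\leq-\kappa$ in $B_\delta$, then $u\leq-c$ in $[-2S,-S]\times B_{R_1}$.
\end{itemize}
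\end{Lemma}

\begin{proof}
Assume first that $u\geq0$ in $[0,R_2]\times\overline B_{R_2}$ and $u(0,\cdot)\geq\kappa$ in $B_\delta$. Let $\nu=a/2$ and $e=r'(1-\nu)-1>0$. With $s=t+1$ and $z=s^{-\nu}x$, define
$$
\xi(t,x)=s^{-e}\big(\kappa_0-\nu^{r'-1}L(z)\big)-\kappa_0s_1^{-e}.
$$
Then $D\xi=-DL(\nu x/s)$. With the notation of Lemma \ref{lem:level},
$$
\bar v=\frac{\nu x}s,\qquad\bar\alpha=s^{-e-1}\big(\kappa_0e-(r'-1)(1-\nu)\nu^{r'-1}L(z)\big).
$$
The variable $z$ is constant along the flow of $\bar v$. By \eqref{finv}, $s^{(e+1)/\theta}\bar m$ is nonincreasing along this flow. So, in the sense of distributions,
$$
\partial_t\bar m+\dive(\bar m\bar v)\leq-\Big(\frac{r'(1-\nu)}\theta-d\nu\Big)\frac{\bar m}s .
$$
The bracket is positive, because it would vanish for $\nu=a$.

Choose $\kappa_0\leq\kappa$ so small that $\nu^{r'-1}L\geq\kappa_0$ outside $B_\delta$. Choose $S\geq R_1$ so large that $\bar\alpha>0$ and $\nu^{r'-1}L(z)\leq\kappa_0/2$ in $Q=[S,2S]\times\overline B_{2R_1}$. Choose $s_1$ with $s_1^{-e}=(2S+1)^{-e}/4$, so that $\xi\geq\kappa_0s_1^{-e}$ in $Q$. Finally choose $R_2\geq s_1$ so large that $\xi(t,x)\leq0$ for $t\geq0$ and $|x|\geq R_2$. Then $\xi\leq u$ on the boundary of $O=(0,R_2)\times B_{R_2}$. By Lemma \ref{lem:level}(i) with $\sg=-1$, the set $A=O\cap\{u<\xi\}$ does not meet $\{\bar\alpha>0\}$. Hence $u\geq\kappa_0s_1^{-e}$ in $Q$.

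This argument does not use the viscosity inequality. The properties it does use are invariant under $(u,m,v)(t,x)\mapsto(-u,m,v)(-t,-x)$. This proves (ii).

For (i), take $\zeta\in C^1_c(B_{2R_1};[0,1])$ equal to $1$ in $B_{R_1}$, and $M>\max H(D\zeta)$. For $0<\sigma\leq\kappa_0s_1^{-e}$ and $\ep>0$, the function
$$
\sigma\zeta(x)-M\sigma^r(S-t)-\ep/(t-t_0)
$$
is a strict classical subsolution of $-\partial_t\xi+H(D\xi)=0$. It lies below $u$ on the top and the lateral boundary of $(t_0,S)\times B_{2R_1}$, and near the bottom. By the viscosity inequality it lies below $u$ in this cylinder. We let $\ep\to0$ and fix $\sigma$ with $2SM\sigma^{r-1}\leq1/2$.
\end{proof}

\begin{Proposition}\label{prop:holder}
A family of rescaled solutions which is locally uniformly bounded in an open set is locally uniformly H\"older continuous there, with a universal exponent.
\end{Proposition}

\begin{proof}
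Let $Q_R=(-R,R)\times B_R$. We claim that there are universal $R$ and $c\in(0,1)$ such that $0\leq u\leq1$ in $Q_R$ implies $\osc_{Q_1}u\leq1-c$.

Let $|t_*|\leq R-2$ and let $\delta$ be small. The cylinder $(t_*,0)+Q_1$ contains at least $c\delta^{-d-r}$ disjoint translates of $(-\delta^r,\delta^r)\times B_\delta$. By \eqref{cacc}, one of them, say $Q$ with center $(t_1,x_1)$, satisfies $|\nabla u|(Q)\leq C|Q|$. By Poincar\'e's inequality, the mean $\bar u$ of $u$ on $Q$ satisfies $\int_Q|u-\bar u|\leq C\delta|Q|$.

Suppose that $\bar u\geq1/2$. Then $|Q\cap\{u<3/8\}|\leq C\delta|Q|$. The rescaling with scales $(\delta^r,\delta)$ maps $Q$ onto $Q_1$ and does not change the values of $u$. We apply \eqref{lev2} to $A=Q_1\cap\{u<\xi\}$, where $\xi\in C^1_c(Q_1;[0,3/8])$ equals $3/8$ in $Q_{1/2}$. For a small universal $\delta$ we obtain, in the original variables, $u(t_1,\cdot)\geq1/4$ in $B_{\delta/2}(x_1)$. In the same way, if $\bar u\leq1/2$, then $u(t_1,\cdot)\leq3/4$ in this ball.

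Let $S$ be given by Lemma \ref{lem:spread} for the parameters $(1/4,\delta/2,4)$. Take $t_*=3S/2$ and $R$ large. If $\bar u\leq1/2$, part (ii) of the lemma, applied to $u-1$ around $(t_1,x_1)$, gives $u\leq1-c$ in $Q_1$. If $\bar u\geq1/2$, part (i) with $R_1=-t_0=2S$ gives $u\geq c$ in $Q_1$. This proves the claim.

Choose $\lambda\leq1/R$ with $\lambda^r(1-c)^{1-r}\leq1/R$. The claim can be iterated along the rescalings which multiply, at each step, the space scale by $\lambda$, the amplitude by $1-c$ and the time scale by $\lambda^r(1-c)^{1-r}$. This gives the H\"older estimate.
\end{proof}

\subsection{Bounds away from the initial time}

\begin{Lemma}\label{lem:univ}
Any weak solution satisfies
\be\label{univ}
\min\phi_T\leq\phi(t,x)\leq\max\phi_T+Ct^{1-r'}.
\ee
Moreover, for each $\ep>0$ there is $C_\ep$, depending also on the modulus of continuity of $\phi_T$, such that $|\phi(t,x)-\phi_T(x)|\leq\ep+C_\ep(T-t)$ for $t\geq T/2$.
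\end{Lemma}

\begin{proof}
If $g\leq\phi_T$ is $C^1$ and periodic, the viscosity inequality gives $\phi\geq g-(T-t)\max H(Dg)$. Both lower bounds follow.

For the upper bound in \eqref{univ} we may assume that $\max\phi_T=0$. By an arbitrarily small shift of the initial time, we may also assume that $\phi$ is continuous on $[0,T]\times\T^d$. Let $\kappa=r'-1$. Suppose that $R^{r'}:=\max t^\kappa\phi(t,x)$ is at least $1$, and that it is attained at $(t_0,x_0)$. Rescale around $(0,x_0)$ with scales $(t_0,R)$. Then $u\leq t^{-\kappa}$, $u(1,0)=1$, and $u\leq0$ at the final time. Let
$$
\xi(t,x)=\tfrac14(t^{-2\kappa}+t^{-\kappa/2})+|x|^2,\qquad A=\{u>\xi\}.
$$
The set $A$ is relatively compact in the domain of $u$. It is contained in a universal compact subset of $(0,\infty)\times\overline B_2$, on which $\partial_t\xi\leq-c$. Since $(u-\xi)(1,0)=1/2$, \eqref{lev2} gives $|A|\geq c$. Then \eqref{lev1} gives $|A\cap\{\alpha>c_1\}|\geq c_1$ for a universal $c_1>0$. On the other hand $\int_Am\leq C$, because $R\geq1$ and the original measures $m(t)$ are periodic with unit mass. So $m\leq C/c_1$ at some point where $\alpha>c_1$. In terms of the original coupling, $c_1\leq(t_0/R)^{r'}f(C/c_1)$. Hence $R\leq C$.

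For the last upper bound, let $|\phi|\leq M$ for $t\geq T/2$ and fix $x_0$. Choose $\tau<T/2$ so small that $\phi_T(x)<\phi_T(x_0)+\ep+\tau^{1-r'}L(x_0-x)$ in $\R^d$. For $t\in[T-\tau,T]$ set $s=T+\tau-t$, $\bar m(t)=f^{-1}(2M/\tau)(2\tau/s)^{d+1}$ and
$$
\xi(t,x)=\phi_T(x_0)+\ep+s^{1-r'}L(x_0-x)+\int_t^Tf(\bar m).
$$
Then $\bar\alpha=f(\bar m)$, $\bar v=(x_0-x)/s$ and $\partial_t\bar m+\dive(\bar m\bar v)=\bar m/s$. Moreover $\xi>\phi$ for $t=T-\tau$, for $t=T$ and for large $|x|$. By Lemma \ref{lem:level}(i) with $\sg=1$, $\phi\leq\xi$. We conclude by taking $x=x_0$, since $f(\bar m)\leq CM/\tau$ by (H1).
\end{proof}

\section{The oscillation of the value function}\label{sec:osc}

We now attach to $m_0$ a length $\rho(t,x)$. We show that it controls both the displacement of the players and the oscillation of $\phi$.

\subsection{The intrinsic length}

Let
$$
V(x,R)=f\Big(\frac{m_0(B_R(x))}{R^d}\Big)^{1/r'},
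$$
which is the natural speed of the crowd initially in $B_R(x)$. By (H1),
\be\label{V}
V(y,R)\leq(R'/R)^{N-1}V(x,R')\quad\mbox{if }B_R(y)\subset B_{R'}(x),
\ee
and $V(x,R)\leq C$ if $R\geq1/2$. For $t>0$ we define
\be\label{defrho}
\rho(t,x)=\max\Big\{t^b,\ \sup_{0<R\leq1}R\min\Big\{1,\frac{tV(x,R)}R\Big\}^b\Big\}.
\ee

\begin{Lemma}\label{lem:rho}
The function $\rho$ is nondecreasing in $t$. There is $C_0\geq1$, independent of $m_0$, such that
\begin{gather}
C_0^{-1}\lambda^a\rho(t,x)\leq\rho(\lambda t,x)\leq\lambda^b\rho(t,x)\qquad\forall\lambda\geq1,\label{P1}\\
\rho(t,y)\leq C_0(\rho(t,x)+|x-y|),\label{P2}\\
V(x,R)\leq\max\{R/t,C_0\}\qquad\forall R>\rho(t,x).\label{P3}
\end{gather}
In particular $\rho(t,x)\leq C_0t^a$ for $t\leq1$.
\end{Lemma}

\begin{proof}
The monotonicity, \eqref{P3} and the upper bound in \eqref{P1} follow from the definition. For the lower bound, fix $R\leq1$ and let $\sigma=\min\{1,tV(x,R)/R\}$. We have to show that $\rho(\lambda t,x)\geq c\lambda^aR\sigma^b$. This is clear if $\lambda\sigma\leq1$. Otherwise let $R'=R(\lambda\sigma)^a$, so that $R'\geq R$ and $R'\geq\lambda^aR\sigma^b$. If $R'\leq1$, \eqref{V} gives $\lambda tV(x,R')\geq R'$, whence $\rho(\lambda t,x)\geq R'$. If $R'>1$, it gives $\lambda tV(x,1)\geq(R')^N$, whence $(\lambda t)^b\geq cR'$ because $Nb>1$.

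For \eqref{P2}, consider the term of radius $R$ in the definition of $\rho(t,y)$. It is at most $|x-y|$ if $R\leq|x-y|$, and at most $Ct^b$ if $R\geq1/2$. In the remaining case, by \eqref{V}, it is at most $C$ times the term of radius $2R$ in $\rho(t,x)$. The last claim follows from \eqref{P1} and $\rho(1,x)=1$.
\end{proof}

We call {\it gauge} any positive function $\varrho$ on $(0,\infty)\times\R^d$ which is nondecreasing in $t$ and satisfies \eqref{P1} and \eqref{P2}. We say that $\phi$ is {\it $\Theta$-controlled} by $\varrho$ if
$$
\osc_{[t,2t]\times B_{\varrho(t,x)}(x)}\phi\leq\Theta\,\varrho(t,x)^{r'}t^{1-r'}\qquad\forall t\in(0,T/4],\ x\in\R^d.
$$
On $[t/M,Mt]\times B_{M\varrho(t,x)}(x)$, the ratio $\varrho/\varrho(t,x)$ lies between two positive constants which depend only on $M$, $C_0$, $a$ and $b$. The upper bound is immediate. For the lower bound, take $\lambda\geq M$ with $\lambda^a\geq C_0^2(M+1)$. Then \eqref{P1} and \eqref{P2} give $\varrho(\lambda t,y)\geq\varrho(t,x)$ for $y$ in the ball, and we use \eqref{P1} again. By covering, a $\Theta$-controlled function therefore satisfies
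\be\label{chain}
\osc_{[t/M,Mt]\times B_{M\varrho(t,x)}(x)}\phi\leq C_M\Theta\,\varrho(t,x)^{r'}t^{1-r'}\qquad\mbox{if }Mt\leq T/4.
\ee

\subsection{Displacement of the players}

\begin{Lemma}\label{lem:traj}
Let $(\phi,m)$ be a weak solution with $\phi$ $\Theta$-controlled by a gauge $\varrho$. Then $mv\in L^1((0,T)\times\T^d)$. There is a measure $\eta$ on $C([0,T];\R^d)$, invariant under integer translations, whose marginal at each time $t$ is $m(t)$, and such that $\eta$-a.e.\ curve $\gamma$ solves $\dot\gamma=v(t,\gamma)$ and satisfies
\begin{gather}
\phi(s,\gamma(s))-\phi(t,\gamma(t))=\int_s^t\big(\alpha(\sigma,\gamma(\sigma))+L(\dot\gamma(\sigma))\big)d\sigma\quad\mbox{if }0<s<t<T,\label{cost}\\
\int_0^t|\dot\gamma|\leq C\varrho(t,\gamma(s))\quad\mbox{if }0<t\leq T/4,\ s\in[0,t].\label{length}
\end{gather}
Consequently, for $s,s'\in[0,t]$, $t\leq T/4$ and $R\geq\varrho(t,x)$,
\be\label{mass}
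m(s)(B_R(x))\leq m(s')(B_{CR}(x)).
\ee
The constant $C$ depends only on $\Theta$, $C_0$ and universal constants.
\end{Lemma}

\begin{proof}
As $t\to0$, we have $\varrho(t,x)=O(t^a)$ locally uniformly in $x$. Summing the oscillations over dyadic times gives $\|\phi(t)\|_\infty=O(t^{ar'+1-r'})$. By H\"older's inequality and (iv), $\int_t^{2t}\!\int_{\T^d}m|v|=O(t^a)$. So $mv$ is integrable. The superposition principle \cite[Theorem 3.4]{AC} states that a weakly continuous nonnegative solution of the continuity equation with integrable flux is the family of marginals of a measure on integral curves. Lifting this measure to $\R^d$ gives $\eta$. By Lemma \ref{lem:chain}, along a subsequence and for $\eta$-a.e.\ $\gamma$, the derivative of $\phi_\ep(t,\gamma(t))$ converges in $L^1_{loc}(0,T)$ to $-\alpha-L(\dot\gamma)$. This proves \eqref{cost}.

We claim that
\be\label{dyad}
\int_t^{2t}|\dot\gamma|\leq C\varrho(t,\gamma(\sigma))\qquad\forall\sigma\in[t,2t],\ t\leq T/4.
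\ee
Let $R=\varrho(t,\gamma(\sigma))$. Follow $\gamma$ from time $\sigma$, forward or backward, until it leaves $[t,2t]\times B_R(\gamma(\sigma))$, and let $h$ be the elapsed time. By \eqref{cost}, the integral of $L(\dot\gamma)$ over this arc is at most $\Theta R^{r'}t^{1-r'}$. So the length of the arc is at most $CR(h/t)^{1/r}$. If the arc ends on the sphere, this forces $h\geq ct$, and $\varrho(t,\cdot)\leq2C_0R$ at its endpoint. Repeating the construction a bounded number of times proves \eqref{dyad}.

Now fix $s\in[0,t]$ and set $x=\gamma(s)$ and $\Delta(\sigma)=\varrho(t,x)+|\gamma(\sigma)-x|$. On $I_k=[2^{-k}t,2^{1-k}t]$, $k\geq1$, inequalities \eqref{dyad}, \eqref{P1} and \eqref{P2} give
$$
\int_{I_k}|\dot\gamma|\leq C2^{-ak}\min_{I_k}\Delta.
$$
So the total variation of $\ln\Delta$ on $[0,t]$ is bounded, and $\Delta\leq C\Delta(s)=C\varrho(t,x)$. Summing over $k$ gives \eqref{length}. Finally, if $\gamma(s)\in B_R(x)$ and $R\geq\varrho(t,x)$, then $\gamma([0,t])\subset B_{CR}(x)$ by \eqref{length} and \eqref{P2}. This gives \eqref{mass}.
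\end{proof}

\subsection{The bootstrap}

\begin{Proposition}\label{prop:osc}
For any weak solution, $\phi$ is $C$-controlled by $\rho$.
\end{Proposition}

\begin{proof}
For $\ep\in(0,1]$ let $\rho^\ep=\max\{\rho,\ep t^{1/r}\}$. This is a gauge which satisfies \eqref{P3}. We say that $(O_K)$ holds if $\phi$ is $1$-controlled by the gauge $\rho^\ep(Kt,x)$. In view of Step 3, we allow in Steps 1 and 2 any horizon in $[3T/4,T]$, the threshold $T/4$ being unchanged.

\smallskip
{\it Step 1. There is $K_0\geq1$, independent of $\ep$ and $m_0$, such that $(O_{2K})$ implies $(O_K)$ for all $K\geq K_0$.}

Suppose not. Then there are $K_n\to\infty$, $\ep_n$, and weak solutions $(\phi_n,m_n)$, with data satisfying the same bounds, such that $(O_{2K_n})$ holds while $(O_{K_n})$ fails at some point $(t_n,x_n)$. Let $\rho_n$ be the corresponding function $\rho^{\ep_n}$, and $R_n=\rho_n(K_nt_n,x_n)$. The failure of $(O_{K_n})$ and \eqref{univ} imply $R_n\leq C$. Since $R_n\geq(K_nt_n)^b$, we deduce that $t_n\to0$ and $t_n/R_n\to0$.

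Let $u_n$ be the rescaled solution around $(0,x_n)$ with scales $(t_n,R_n)$, normalized by $u_n(1,0)=0$. From now on $m_n$, $\alpha_n$ and $f_n$ denote the rescaled objects. On time intervals which exhaust $(0,\infty)$, $u_n$ is $1$-controlled by the gauge
$$
\varrho_n(t,x)=R_n^{-1}\rho_n(2K_nt_nt,x_n+R_nx),\qquad1\leq\varrho_n(1,0)\leq2.
$$
By \eqref{chain} and Proposition \ref{prop:holder}, a subsequence converges locally uniformly in $(0,\infty)\times\R^d$ to a function $u$, and
\be\label{contra}
\osc_{[1,2]\times B_1}u\geq1.
\ee

Let us check that $\alpha_n\to0$ in $L^1_{loc}$. By \eqref{P3} at time $K_nt_n$, for each $R>1$,
$$
e_n(R):=f_n\Big(\frac{m_n(0)(B_R)}{R^d}\Big)\leq\max\Big\{\frac R{K_n},\frac{C_0t_n}{R_n}\Big\}^{r'}\to0.
$$
Fix $t,\lambda>0$ and take $R$ large. By \eqref{mass} and \eqref{finv}, for large $n$,
$$
\big|\{\alpha_n>\lambda\}\cap((0,t)\times B_R)\big|\leq\frac{t\,m_n(0)(B_{CR})}{f_n^{-1}(\lambda)}\leq t(CR)^d\Big(\frac{e_n(CR)}\lambda\Big)^{1/\theta}\to0.
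$$
The equi-integrability in \eqref{cacc} then gives the convergence in $L^1_{loc}$.

Hence the mollifications of $u$ are classical subsolutions of $-\partial_tu+H(Du)=0$, and
\be\label{HL}
u(t,x)\leq u(s,y)+(s-t)L\Big(\frac{y-x}{s-t}\Big)\qquad\forall\,0<t<s,\ x,y\in\R^d.
\ee
By stability, $u$ is also a viscosity supersolution, hence a viscosity solution. So it is given locally by the Hopf-Lax formula (see \cite{Li}): for each $(t,x)$ and each $s>t$ close to $t$, equality holds in \eqref{HL} for some $y$. Two consecutive segments realizing equality have the same velocity, by \eqref{HL} and the strict convexity of $L$. Thus for each $(t,x)$ there is $\bar v\in\R^d$ such that
\be\label{ray}
u(s,y_s)=u(t,x)-(s-t)L(\bar v)\qquad\forall s\geq t,\quad\mbox{where }y_s=x+(s-t)\bar v.
\ee

We claim that $\bar v=0$. For large $s$, let $s'=s^{1/b}\geq s$. By \eqref{P1} and \eqref{P2},
$$
\varrho_n(s,y_s)\leq C(s/s')^a\big(\varrho_n(s',0)+|y_s|\big)\leq C(s/s')^a(2s+|y_s|)=o(s),
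$$
uniformly in $n$. Let $R$ be a limit point of $\varrho_n(s,y_s)$ as $n\to\infty$. It is positive, by the lower bound on gauges proved before \eqref{chain}. The oscillation of $u$ in $[s,2s]\times B_R(y_s)$ is at most $R^{r'}s^{1-r'}$. If $\bar v\neq0$, we use \eqref{ray} between the times $s$ and $s+R/|\bar v|\leq2s$, and find $L(\bar v)/|\bar v|\leq(R/s)^{r'-1}$. This is false for large $s$.

So $u$ does not depend on time. Letting $s\to\infty$ in \eqref{HL} shows that $u$ is constant, which contradicts \eqref{contra}.

\smallskip
{\it Step 2. Bounded solutions.} We have $\rho^\ep(Kt,x)^{r'}t^{1-r'}\geq\ep^{r'}K^{r'-1}$. If $\phi$ is bounded, $(O_{2^nK_0})$ therefore holds for large $n$. By Step 1, $(O_{K_0})$ holds. Letting $\ep\to0$ and using \eqref{P1}, we see that $\phi$ is $K_0^{r'}$-controlled by $\rho$.

\smallskip
{\it Step 3. The general case.} For $\tau\in(0,T/4)$ we apply Step 2 to $(\phi,m)(\tau+\cdot)$. Let $\rho_\tau$ be the length \eqref{defrho} associated with $m(\tau)$. As $\tau\to0$,
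$$
m_0(B_R(x))\leq\liminf m(\tau)(B_R(x))\leq\limsup m(\tau)(B_R(x))\leq m_0(B_{2R}(x)).
$$
Only the radii $R\geq t^b$ matter in \eqref{defrho}, and by \eqref{V} they can be replaced, up to a constant factor, by finitely many dyadic ones. So $\liminf\rho_\tau(t,x)\geq\rho(t,x)$ and $\limsup\rho_\tau(t,x)\leq C\rho(t,x)$. The result follows by continuity of $\phi$.
\end{proof}

From now on, \eqref{chain} and Lemma \ref{lem:traj} are available for all weak solutions, with $\varrho=\rho$.

\section{The potential estimate}\label{sec:pot}

We fix a weak solution and a point $x$. For $j,k\geq0$ we set
$$
t_j=2^{-j}\frac T4,\qquad\rho_j=\rho(t_j,x),\qquad\omega_j=\rho_j^{r'}t_j^{1-r'},\qquad S_k=\sum_{j=0}^k\omega_j.
$$
We also set $\vartheta=br'+1-r'$, which is positive since $b>1/r$. By Proposition \ref{prop:osc}, $\phi(t_k,x)$ is at most of order $1+S_k$. We first identify this sum, and then show that it is also a lower bound.

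\begin{Lemma}\label{lem:sum}
We have $C^{-1}(1+W(t_k,x))\leq1+S_k\leq C(1+W(t_k,x))$. Moreover, for $\delta\in(0,1]$,
\be\label{tails}
\sum_{j\geq k}\omega_j\leq CW_\delta(x)+C_\delta2^{-\vartheta k},\qquad W_\delta(x)\leq C\sum_{j\geq k}\omega_j+\delta^{r'}t_k^{1-r'}.
\ee
\end{Lemma}

\begin{proof}
Write $V=V(x,R)$, so that $W(t,x)=\int_0^1\min\{V,R/t\}^{r'-1}dR$. By \eqref{V},
$$
\omega_j\leq t_j^\vartheta+C\sum_RRV^{r'-1}\min\big\{(t_jV/R)^{1-r'},(t_jV/R)^\vartheta\big\},
$$
where $R$ runs over $1,\frac12,\frac14,\dots$ and the terms with $V=0$ are omitted. For fixed $R$, the sum over $j\leq k$ of the term of index $R$ is at most $CR\min\{V,R/t_k\}^{r'-1}$. Its sum over $j\geq k$ is at most $CRV^{r'-1}\min\{1,(t_kV/R)^\vartheta\}$. By \eqref{V} again, for $t\geq0$,
$$
R\min\{V,R/t\}^{r'-1}\leq C\int_R^{2R}\min\{V(x,R'),R'/t\}^{r'-1}dR'.
$$
Since $V\leq C_\delta$ for $R>\delta/2$, both upper bounds on the sums follow.

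Conversely, the integrand of $W(t_k,x)$ is $(R/s)^{r'-1}$, where $s=\max\{t_k,R/V\}$. It is bounded if $s>t_0$. If $s\in(t_{j+1},t_j]$, then $j\leq k$ and $R\leq\rho_j$ by \eqref{defrho}. So these radii contribute at most $C\omega_j$, and $W(t_k,x)\leq C+CS_k$. The same argument with $s=R/V$, separating the cases $s>t_k$ and $s\leq t_k$, gives the bound on $W_\delta$.
\end{proof}

We call an index $j\geq1$ {\it active} if $\rho_{j-1}<2^b\rho_j$. If $j$ is not active, then $\omega_j=2^{-\vartheta}\omega_{j-1}$. Hence
\be\label{rec}
\omega_j\leq2^{-\vartheta}\omega_{j-1}+\omega_j{\bf 1}_{\{j\ {\rm active}\}}.
\ee
If $j$ is active, then $\rho_j>t_j^b$. So some term of the supremum in \eqref{defrho} at time $t_j$ exceeds both $2^{-b}\rho_{j-1}$ and $\rho_j/2$. Its radius satisfies $2t_jV(x,R)>R$, since otherwise this term would be multiplied by $2^b$ at time $t_{j-1}$. Therefore
\be\label{active}
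\mbox{if $j$ is active, there is $R\in[\rho_j/2,2\rho_j]$ with $V(x,R)\geq R/(2t_j)$.}
\ee

\begin{Lemma}\label{lem:low}
Let $\ell_j=\inf\{\phi(t,y):\ 0<t\leq t_j,\ y\in B_{\rho_j}(x)\}$. There are an integer $J$ and $c>0$, independent of $x$ and $m_0$, such that $\ell_j\geq\ell_{j-J}+c\omega_j$ for every active $j\geq J$.
\end{Lemma}

\begin{proof}
Let $u$ be the rescaled solution around $(0,x)$ with scales $(t_j,\rho_j)$ and level $\ell_{j-J}$. By \eqref{P1},
\be\label{pos}
u\geq0\qquad\mbox{in }(0,2^J]\times B_{2^{aJ}/C_0}.
\ee
We take $J$ large; the constants below do not depend on it. By \eqref{active}, there is $R\in[1/2,2]$ such that the rescaled initial mass $M$ of $B_R$ satisfies $f(M/R^d)\geq4^{-r'}$, where $f$ is the rescaled coupling.

The curves starting in $B_R$ have total mass $M$. By \eqref{length}, they stay in a fixed ball $B_{C_1}$ up to time $2$. At a.e.\ time, the part of $B_{C_1}$ where $m\leq M/(2|B_{C_1}|)$ carries a mass at most $M/2$. So the average of $\int_1^2\alpha(t,\gamma(t))dt$ over these curves is at least
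$$
\tfrac12f\big(M/(2|B_{C_1}|)\big)\geq c_1>0,
$$
by (H1). By \eqref{cost} and \eqref{pos}, there is $y\in B_{C_1}$ with $u(1,y)\geq c_1$. By \eqref{chain} and Proposition \ref{prop:holder}, $u(1,\cdot)\geq c_1/2$ in a ball $B_\delta(y)$ of fixed radius. We apply Lemma \ref{lem:spread}(i) around $(1,y)$, with $R_1=C_1+1$ and $t_0=-1$. This is allowed by \eqref{pos} if $J$ is large enough, and it gives $u\geq c$ in $(0,1]\times B_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The H\"older continuity follows from Proposition \ref{prop:holder}. For $t\geq T/4$, both $\phi$ and $W$ are bounded. Let $t\in(t_{k+1},t_k]$. Then $W(t,x)$, $W(t_k,x)$ and $W(t_{k+1},x)$ are comparable. By Proposition \ref{prop:osc} and \eqref{univ}, $\phi(t,x)\leq C+CS_{k+1}$.

The sequence $(\ell_j)$ is nondecreasing and bounded below by $\min\phi_T$. So \eqref{rec} and Lemma \ref{lem:low} give
\be\label{Sell}
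S_k\leq C+C\sum_{j=J}^k(\ell_j-\ell_{j-J})\leq C+CJ(\ell_k-\min\phi_T).
\ee
As $\phi(t,x)\geq\ell_k$, Lemma \ref{lem:sum} yields \eqref{wolff} for $t>0$.

Finally $W(t,x)\uparrow W(0,x)$ as $t\downarrow0$. If $W(0,x)=+\infty$, then $\phi(t,x)\to+\infty$. Otherwise $\sum\omega_j$ converges, and $\phi(t,x)$ has a finite limit by Proposition \ref{prop:osc}. In both cases \eqref{wolff} holds at $t=0$.
\end{proof}

The limit at $t=0$ is in fact attained in a wider sense: for every $M$,
\be\label{nontan}
\phi(t,y)\to\phi(0,x)\qquad\mbox{as $t\to0$ with }|y-x|\leq M\rho(t,x).
\ee
This follows from \eqref{chain} if $W(0,x)$ is finite, and from \eqref{Sell} otherwise.

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{cost}, \eqref{length} and \eqref{nontan}, $\phi(\tau,\gamma(\tau))$ increases to $\phi(0,\gamma(0))$ as $\tau\downarrow0$, for $\eta$-a.e.\ $\gamma$. We let $\tau\to0$ in Definition \ref{def}(iv) by monotone convergence. With \eqref{wolff}, this proves (i). Part (ii) is immediate from \eqref{wolff}.

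By \eqref{tails}, $W_\delta\to0$ uniformly if and only if $\Sigma_k:=\sup_x\sum_{j\geq k}\omega_j$ tends to $0$. If $\Sigma_k\to0$, then $\phi(t,\cdot)$ converges uniformly as $t\to0$, by Proposition \ref{prop:osc}. Conversely, let $\phi$ be finite and continuous on $[0,T]\times\T^d$. Then $\Sigma_0<+\infty$ by \eqref{Sell}. By \eqref{rec} and Lemma \ref{lem:low}, for $k\geq J$,
$$
\Sigma_k\leq2^{-\vartheta}\Sigma_{k-1}+C\sup_x\big(\phi(0,x)-\ell_{k-J}\big).
$$
The last term tends to $0$ by uniform continuity, so $\Sigma_k\to0$. This proves (iii).

Finally, $m_0(B_R(x))\leq1$ for $R\leq1/2$, while $f(MR^{-d})\geq M^\theta f(R^{-d})$ at an atom of mass $M$. This proves (iv).
\end{proof}

\section{Existence and uniqueness for measure data}\label{sec:eu}

This section contains the proof of Theorem \ref{thm:eu}.

\subsection{Existence and stability}

We use the following result \cite[Theorems 4.2 and 4.3]{Ca}. Assume, in addition to (H1)--(H3), that $m_0$ is a continuous density, that $\phi_T$ is $C^1$, and that $C^{-1}m^{q-1}-C\leq f(m)\leq Cm^{q-1}+C$ for some $C$ and some $q>1$ satisfying \eqref{sub}. Then there is a pair $(\phi,m)$, with $\phi$ continuous on $[0,T]\times\T^d$, which satisfies (ii) and (iii) of Definition \ref{def}, as well as (i) and (iv) with $\tau=0$. The right-hand side of \eqref{Elim} is nonnegative on every interval and vanishes on $[0,T]$. So (iv) holds for all $\tau$, and this pair is a weak solution.

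Fix $0<\theta_0<\min\{\theta,r/d\}$. For $k\geq1$ let $f_k=f$ on $[0,k]$ and $f_k(m)=f(k)(m/k)^{\theta_0}$ for $m\geq k$. These couplings satisfy (H1) with the same $\theta$, and $f_k(1)=f(1)$. Let $(\phi_k,m_k)$ be the weak solutions associated with $f_k$ and with mollifications of $m_0$ and $\phi_T$. All limits below are along a subsequence.

By Proposition \ref{prop:holder} and Lemma \ref{lem:univ}, $\phi_k\to\phi$ locally uniformly in $(0,T]\times\T^d$. On each $(\tau,T)\times\T^d$, the sequence $D\phi_k$ is bounded in $L^r$ by (ii), and $m_k\alpha_k$ and $m_kL(v_k)$ are bounded in $L^1$ by (iv). We have $f_k(m)\geq f(\min\{m,k\})$, and $f_k(m)\leq f(1)m^\theta$ for $m\geq1$. So $m_k$ and $\alpha_k$ are equi-integrable there, and so is $m_kv_k$ by H\"older's inequality. Let $m$, $\alpha$ and $mv$ be their weak limits. By \eqref{length}, $\int_0^t\!\int_{\T^d}m_k|v_k|\leq Ct^a$ for small $t$. So $m_k\to m$ also in $C([0,T];P(\T^d))$, and $m(0)=m_0$. Conditions (ii) and (iii) pass to the limit, with these $\alpha$ and $v$.

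For bounded functions $n,n'\geq0$ and large $k$, convexity gives
$$
m_k\alpha_k=F_k(m_k)+F_k^*(\alpha_k)\geq F(n)+f(n)(m_k-n)+n'\alpha_k-F(n').
$$
We integrate and let $k\to\infty$. Then we take $n=\min\{m,M\}$ and $n'=\min\{f^{-1}(\alpha),M\}$, and let $M\to\infty$. With the lower semicontinuity of the kinetic term, this gives
$$
\int_\tau^T\!\!\int_{\T^d}\big(F(m)+F^*(\alpha)+mL(v)\big)\leq\int_{\T^d}\phi(\tau)\,dm(\tau)-\int_{\T^d}\phi_T\,dm(T).
$$
In particular the derivation of \eqref{Eep} and \eqref{Elim} applies. It shows that the right-hand side is at most $\int_\tau^T\!\int m(\alpha+L(v))$. Since $F(m)+F^*(\alpha)\geq m\alpha$, equality holds throughout. So $\alpha=f(m)$ and (iv) holds. Then $E_\ep\to0$, and \eqref{Eep} and Fatou's lemma give $v=-DH(D\phi)$ a.e.\ in $\{m>0\}$. Thus $(\phi,m)$ is a weak solution.

The same argument with $f_k=f$ shows that weak solutions with initial data $m_0^k\to m_0$ converge, up to a subsequence, to a weak solution. So the stability statement will follow from uniqueness.

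\subsection{A choice of scales}

For case (b) we need scales at which $m_0$ is doubling and the oscillation of $\phi$ is much smaller than its size. We keep the notation of section \ref{sec:pot}.

\begin{Lemma}\label{lem:scales}
Assume (b) and let $M\geq2$. For $m_0$-a.e.\ $x$ there is a sequence $j\to\infty$ along which $m_0(B_{M\rho_j}(x))/m_0(B_{\rho_j}(x))$ is bounded and $\omega_j/S_j\to0$.
\end{Lemma}

\begin{proof}
Let $R'\leq R\leq1$. The integral of $1/m_0(B_{R'}(\cdot))$ with respect to $m_0$ over a ball of radius $R'/2$ is at most $1$. By Fubini's theorem and covering,
$$
\int_{\T^d}\frac{m_0(B_R(x))}{m_0(B_{R'}(x))}\,dm_0(x)\leq C(R/R')^d.
$$
We apply Markov's inequality and the Borel-Cantelli lemma over dyadic radii. For $m_0$-a.e.\ $x$, the function $\mu(R)=m_0(B_R(x))$ is positive and satisfies
\be\label{BC}
\mu(R)\leq C(1+|\ln R'|)^3(R/R')^d\mu(R')\qquad\forall\,0<R'\leq R\leq1.
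\ee
We fix such a point, at which \eqref{dim} holds. Here and in the rest of this proof, the constants may depend on $x$.

Choose an integer $I$ with $\rho_{j-I}\geq M\rho_j$ for all $j\geq I$. Call $j$ {\it doubling} if $\mu(\rho_{j-I})\leq2^{Id+1}\mu(\rho_j)$. Recall that $\rho_{j-1}\leq2\rho_j$. By \eqref{BC},
$$
\sum_{j=I}^k\log_2\frac{\mu(\rho_{j-I})}{\mu(\rho_j)}\leq Idk+O(\ln k).
$$
All terms are nonnegative, so the doubling indices have a positive lower density. If none of $j,j-I,\dots,j-(n-1)I$ is doubling, with $j$ large and $nI\leq j/2$, then \eqref{BC} gives $2^n\leq Cj^3$. So, for large $j$, there is a doubling index in $[j-C\ln j,j]$.

Suppose that the conclusion fails. Then $\omega_j\geq cS_j$ for all large doubling $j$. By the density of these indices, $S_j\geq2^{c'j}$ for large $j$, with $c'>0$. The ratios $\omega_j/\omega_{j-1}$ and $S_j/S_{j-1}$ are bounded above and below, so $\omega_j\geq j^{-C}S_j$ for all large $j$.

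Let $i$ be the last active index with $i\leq j$. It exists for large $j$, since $\omega_j\to\infty$. We have $\omega_j=2^{-\vartheta(j-i)}\omega_i\leq2^{-\vartheta(j-i)}S_j$, whence $j-i\leq C\ln j$. Set $\beta=d-r/(q-1)$ and
$$
G(R)=RV(x,R)^{r'-1}=\big(\mu(R)R^{-\beta}\big)^{(q-1)/r}.
$$
By \eqref{active} and \eqref{V}, $G(2\rho_i)\geq c\omega_i\geq c\omega_j$. Since $\rho_i/\rho_j\leq j^C$, \eqref{BC} gives $G(\rho_j)\geq j^{-C}G(2\rho_i)\geq2^{c'j/2}$ for large $j$. As $\rho_j\geq c2^{-j}$ and $\rho_{j-1}\leq2\rho_j$, there is $c''>0$ such that $\mu(R)\geq R^{\beta-c''}$ for all small $R$. This contradicts \eqref{dim}.
\end{proof}

\subsection{Uniqueness}

Let $(\phi,m)$ and $(\psi,n)$ be two weak solutions, with velocities $v$ and $v'$. Let $w=\phi-\psi$, and let $h\in C^1(\R)$ be nondecreasing. We apply Lemma \ref{lem:chain} to $\psi$, and \eqref{mol} to $\phi$ with $\bar v=v'$. Letting $\ep\to0$, we obtain in the sense of distributions
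\be\label{one}
\partial_t(h(w)n)+\dive(h(w)nv')\geq-h'(w)\,n\,(f(m)-f(n)).
\ee
The reverse inequality holds with $(m,v)$ in place of $(n,v')$ on the left and $m$ in place of the factor $n$ on the right. Hence
\be\label{diss}
\begin{aligned}
\mathcal D&:=-\partial_t\big(h(w)(m-n)\big)-\dive\big(h(w)(mv-nv')\big)\\
&\geq h'(w)(m-n)(f(m)-f(n))\geq0 .
\end{aligned}
\ee
This computation does not require the solutions to have the same data. We fix a bounded function $h_*\in C^1(\R)$ with $h_*=0$ on $(-\infty,0]$ and $h_*'>0$ on $(0,\infty)$. The main point is to prove that
\be\label{goal}
m=n\quad\mbox{a.e. in }O:=\{\phi>\psi\}.
\ee

{\it Proof of \eqref{goal} in case (a).} Take $h=h_*$. Then
$$
\mathcal D((\tau,T)\times\T^d)=\int_{\T^d}h(w(\tau))\,dm(\tau)-\int_{\T^d}h(w(\tau))\,dn(\tau).
$$
The estimates \eqref{length} and \eqref{nontan} hold for both solutions with the same $\rho$, and $\phi(0,\cdot)$ and $\psi(0,\cdot)$ are finite $m_0$-a.e. So both integrals tend to $\int h(w(0))\,dm_0$ as $\tau\to0$. Hence $\mathcal D=0$, and \eqref{goal} follows.

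\smallskip
{\it Proof of \eqref{goal} in case (b).} For $\lambda>1$ with $\lambda^{r-1}\leq2$, set
$$
\psi_\lambda(t,x)=\lambda\psi(\lambda^{r-1}t,x),\qquad n_\lambda(t,x)=\lambda^{r/(q-1)}n(\lambda^{r-1}t,x).
$$
This pair solves the same equations up to time $T_\lambda=\lambda^{1-r}T$, with a velocity $v_\lambda$ and with the larger initial measure $\lambda^{r/(q-1)}m_0$. Let $w_\lambda=\phi-\psi_\lambda$ and $e_\lambda=\max w_\lambda(T_\lambda,\cdot)$, so that $e_\lambda\to0$ as $\lambda\to1$. We use \eqref{diss} for $\phi$ and $\psi_\lambda$, with $h=h_*(\cdot-e_\lambda)$.

The measures $h(w_\lambda)(m-n_\lambda)(\tau)$ are bounded and vanish for $\tau=T_\lambda$. So $\mathcal D$ is a finite measure. As the fluxes are integrable, these measures have a weak limit as $\tau\to0$. This limit is dominated by a multiple of $m_0$, so it can be written $g_\lambda m_0$ with $g_\lambda$ bounded. For smooth $\zeta$ we have
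\be\label{bdry}
\int\zeta(0)g_\lambda\,dm_0=\iint\zeta\,d\mathcal D-\iint h(w_\lambda)\big[(m-n_\lambda)\partial_t\zeta+(mv-n_\lambda v_\lambda)\cdot D\zeta\big].
\ee
In particular, the total mass of $\mathcal D$ is $\int g_\lambda\,dm_0$. We show that $g_\lambda\leq0$ for all but countably many $\lambda$.

By \eqref{length} and \eqref{P2}, there is $M\geq2$ such that the curves of either solution which meet $B_{2\rho_j}(x)$ before time $2t_j$ start in $B_{M\rho_j}(x)$. Let $x$ be a point at which Lemma \ref{lem:scales} holds with this $M$. We work along the sequence it provides, and set $\mu_j=m_0(B_{\rho_j}(x))$. Assume that $x$ is a Lebesgue point of $g_\lambda$ for $m_0$ and that
\be\label{small}
\mathcal D\big((0,t_j)\times B_{2\rho_j}(x)\big)=o(\mu_j).
\ee
Both properties hold for $m_0$-a.e.\ $x$. Indeed, let $\nu_k$ be the projection on $\T^d$ of the restriction of $\mathcal D$ to $\{t<1/k\}$. The densities $d\nu_k/dm_0$ decrease to $0$ a.e., and \eqref{small} follows from the Besicovitch differentiation theorem.

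Suppose in addition that there is a constant $h_0\geq0$ such that, along a subsequence,
\be\label{flat}
h(w_\lambda)\to h_0\quad\mbox{uniformly in }[\sigma t_j,t_j]\times B_{2\rho_j}(x),\ \mbox{for every }\sigma\in(0,1).
\ee
We claim that $g_\lambda(x)\leq0$. Take $\zeta(t,y)=\zeta_0(t/t_j,(y-x)/\rho_j)$ in \eqref{bdry}, where $\zeta_0\geq0$ is smooth, supported in $(-1,1)\times B_2$, and equal to $1$ on $\{0\}\times B_1$. By \eqref{length} and \eqref{P1}, for $\sigma\in(0,1]$,
$$
\int_0^{\sigma t_j}\!\!\int\big((m+n_\lambda)|\partial_t\zeta|+(m|v|+n_\lambda|v_\lambda|)|D\zeta|\big)\leq C\sigma^am_0(B_{M\rho_j}(x))\leq C_x\sigma^a\mu_j.
$$
So we may replace $h(w_\lambda)$ by $h_0$ in \eqref{bdry}, with an error $o(\mu_j)$. The two continuity equations and \eqref{small} then give
$$
g_\lambda(x)\int\zeta(0)\,dm_0=h_0\big(1-\lambda^{r/(q-1)}\big)\int\zeta(0)\,dm_0+o(\mu_j).
$$
Since $\int\zeta(0)\,dm_0\geq\mu_j$, the claim follows.

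If $W(0,x)$ is finite, \eqref{flat} holds for every $\lambda$, by \eqref{nontan}. Assume now that $W(0,x)=+\infty$, and let $\lambda<\lambda'$. By \eqref{chain} and \eqref{Sell},
$$
(w_\lambda-w_{\lambda'})(t_j,x)=(\lambda'-\lambda)\psi(t_j,x)+O(\omega_j)\geq c(\lambda'-\lambda)S_j
$$
for large $j$ in our sequence. So, along a subsequence, one of the functions $w_\lambda$, $w_{\lambda'}$ has at $(t_j,x)$ a fixed sign and a size at least of order $S_j\to\infty$. Its oscillation in the cylinders of \eqref{flat} is $O(\omega_j)=o(S_j)$. Hence \eqref{flat} holds for one of the two parameters, with $h_0=0$ or $h_0=\sup h_*$.

It follows that the sets $\{g_\lambda>0\}$ are pairwise disjoint up to $m_0$-null sets. So all but countably many of them are null. For the corresponding $\lambda$ we have $\mathcal D=0$, and therefore $m=n_\lambda$ a.e.\ in $\{w_\lambda>e_\lambda\}$. Letting $\lambda\to1$ proves \eqref{goal}.

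\smallskip
{\it Conclusion.} We return to $w=\phi-\psi$ and $h=h_*$. By \eqref{goal}, the right-hand side of \eqref{one} vanishes. So $\int h_*(w(t))\,dn(t)$ is nondecreasing in $t$. As it is nonnegative and vanishes at $t=T$, we have $n=0$, and hence $m=0$, a.e.\ in $O$. Thus $-\partial_t\phi_\ep+H(D\phi_\ep)\leq0$ on any given compact subset of $O$, for small $\ep$.

If $O$ were not empty, then for small $t_0,\delta>0$ the function $\phi-\psi-\delta/(t-t_0)$ would have a positive maximum on $(t_0,T]\times\T^d$, attained on a compact subset of $O$. For small $\ep$, the function $\psi-\phi_\ep+\delta/(t-t_0)$ would have a local minimum near this set. The viscosity inequality for $\psi$ would then give $-\delta/(t-t_0)^2\geq0$, which is absurd.

So $\phi\leq\psi$, and $\phi=\psi$ by symmetry. Finally, \eqref{diss} with $h(s)=s$ gives $m=n$. This completes the proof of Theorem \ref{thm:eu}. \qed

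\end{document}
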